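# Solving the Poisson-Boltzmann equation via sampling: the sharp threshold and Bjerrum pairing

Claude

*Autonomous unpublished manuscript*

**Abstract.** To solve the three-dimensional Poisson-Boltzmann equation by sampling an $N$-body Gibbs measure, one must give the ions a core whose diameter $r_N$ shrinks as $N$ grows. We determine exactly how fast it may shrink. Consider monovalent charged hard spheres with vanishing volume fraction and Bjerrum length $\ell\propto 1/N$, at any temperature and with a nonconstant mean field. The empirical measures converge to the Poisson-Boltzmann solution if and only if $\ell/r_N-2\log N-4\log\log N\to-\infty$. When this quantity has a finite limit, a positive fraction of the ions form Bjerrum pairs, and the limit equation is coupled to the law of mass action. We also find the exact order of the sampling error. The main tool is a new electrostatic inequality: $k\ge2$ unit charges at mutual distance at least one have energy at least $-(k-1)+(k-2)/56$.

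## 1 Introduction

The Poisson-Boltzmann (PB) equation is the standard equilibrium model of an electrolyte. For two monovalent species in a domain $D\subset\mathbb R^3$ it reads
$$
\rho_\pm=m_\pm\frac{e^{\mp\psi}}{\int_De^{\mp\psi}},\qquad \psi=\beta U+\frac{\lambda}{|x|}*(\rho_+-\rho_-). \tag{1.1}
$$
Here $U$ is an external potential, $m_\pm$ are the masses, $\beta$ is the inverse temperature, and $\lambda=\beta/(4\pi\varepsilon)$ with $\varepsilon$ the dielectric constant.

Li, Tang and Zhang [18] proposed to solve such stationary equations by sampling the Gibbs measure of $N$ particles. For bounded kernels at high temperature, they proved that its entropy relative to the mean field product measure stays bounded, which gives the rate $N^{-1/2}$. Equation (1.1) is one of their main applications, but it lies outside this theory: opposite point charges collapse, and the Gibbs measure does not exist. They suggest a vanishing repulsive core, or a cutoff at a distance $r_N=N^{-\gamma}$, and test the first option numerically. This leaves open which regularizations lead to (1.1), and what the samples represent otherwise.

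Uniform partition function bounds have since been obtained for singular kernels, by Duerinckx and Jabin at high temperature [10], and by Wang and Zhao [25] and Delgadino, Gvalani and Rosenzweig [9] at all temperatures. These cover the three-dimensional Coulomb gas with charges of one sign. For both signs, Kennedy [17] derived the PB equation for a charge symmetric gas with small plasma parameter, in a limit where the gas is fully dissociated. Regularized multi-species dynamics are treated in [7].

Small ions are expected to associate into neutral pairs. This idea is due to Bjerrum [4] and underlies many corrections to mean field theory [1, 14]. Brydges and Martin [6] list the derivation of such improved theories as an open direction. Dipole formation has been proved for the planar logarithmic gas by Boursier and Serfaty [5]. In three dimensions, the closest results concern the Saha equilibrium of the quantum electron-proton gas [8, 11, 20]. There, the identification of the bound states as two-body atoms rests on a hypothesis about the energies of all larger clusters.

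In this paper we settle the question for hard cores. Let $\kappa=\lambda/(Nr_N)$ be the binding energy of a touching pair in thermal units. If $Nr_N^3\to0$ and the mean field is not constant, sampling solves (1.1) if and only if
$$
\Theta_N:=\kappa-2\log N-4\log\log N\longrightarrow-\infty \tag{1.2}
$$
(Theorem 5.1). For $r_N=N^{-\gamma}$ with $\gamma>1/3$, this means $\gamma\le1$. If $\Theta_N$ has a finite limit, the samples solve a different equation, in which free ions and pairs obey Bjerrum's law of mass action (Theorem 4.1). No smallness of $\beta$ and no neutrality is assumed. For $r_N\le N^{-2/3}$ and $\kappa/\log N\to\theta$, the results give the following picture.

| Range | Relative entropy to the PB product measure | Sampling error for (1.1) |
|---|---|---|
| $\theta<1$ | bounded | of order $N^{-1/2}$ |
| $1<\theta<3/2$ | diverges | of order $N^{-1/2}$ |
| $3/2<\theta<2$ | diverges | $N^{\theta-2+o(1)}$ |
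| $\theta>2$ | diverges | does not vanish |

The main difficulty is to rule out clusters larger than pairs. Heuristically, $k$-ion clusters of energy $-B$, in units of the pair binding energy, number about $N\cdot N^{-2(k-1)}e^{\kappa B}$. Pairs therefore appear first only if $B<k-1$ for all $k\ge3$, with a margin proportional to $k$. This is the classical counterpart of the hypothesis in [11]. Onsager's bound $B\le k$ [22] does not give it. We prove it in Theorem 3.1 using capacity and convex geometry.

Section 2 introduces the model and the limit equations, and shows that the soft cutoff suggested in [18] always collapses. Section 3 proves the electrostatic inequality. Section 4 gives the quantitative limit up to and across the threshold. Section 5 treats arbitrarily small cores and completes the proof of (1.2).

## 2 Setup and properties of the Gibbs measure and the limit equations

Let $D\subset\mathbb R^3$ be a bounded connected Lipschitz domain and let $U$ be Lipschitz on $\bar D$. Fix $\beta,\lambda>0$ and $m_\pm>0$ with $m_++m_-=1$. Constants $C,c>0$ depend only on these data unless indicated otherwise, and $N$ is always large. Densities on $D$ are extended by zero. We write $\mathcal H$ for the relative entropy, and
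$$
G(x)=\frac1{|x|},\qquad \|\tau\|_G^2=\iint G(x-y)\,\tau(dx)\,\overline{\tau(dy)},\qquad \|u\|^2=\frac1{4\pi}\int_{\mathbb R^3}|\nabla u|^2 .
$$
The last is the norm of $\dot H^1(\mathbb R^3)$, and $|\int u\,d\tau|\le\|u\|\,\|\tau\|_G$.

### 2.1 The Gibbs measure of charged hard spheres

There are $N_\pm=m_\pm N$ ions of valence $z_i=\pm1$, each with charge $z_i/N$ and diameter $r=r_N$. Put
$$
\ell=\frac\lambda N,\qquad \kappa=\frac{\ell}{r},\qquad E(I)=\sum_{i<j\in I}z_iz_jG(x_i-x_j).
$$
Let $\chi_I$ be the indicator that the ions of $I$ are at mutual distance at least $r$. We omit $I$ when it contains all the ions. The Gibbs measure on $D^N$ is
$$
\rho_N\propto\chi\,\exp\Big(-\beta\sum_iz_iU(x_i)-\ell E\Big). \tag{2.1}
$$
The empirical measures are $\mu_N^\pm=N^{-1}\sum_{z_i=\pm1}\delta_{x_i}$.

Following [4], an ion is *bound* if an opposite ion lies at distance less than $\ell/2$, and *free* otherwise. Accordingly, $\mu_N^\pm=\mu^\pm_{N,\rm f}+\mu^\pm_{N,\rm b}$. Bjerrum's association constant is
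$$
K_N=N\int_{r\le|y|<\ell/2}e^{\ell/|y|}\,dy=\frac{4\pi\lambda^3}{N^2}\int_2^{\max(\kappa,2)}\frac{e^u}{u^4}\,du. \tag{2.2}
$$
The last integral is asymptotic to $e^\kappa\kappa^{-4}$. Hence, for $\Theta\in[-\infty,\infty]$, one has $\Theta_N\to\Theta$ if and only if $K_N\to\frac\pi4\lambda^3e^\Theta$.

### 2.2 The Poisson-Boltzmann equation with ion pairs

For $K\ge0$, we look for $\psi\in C(\bar D)$ and constants $a_\pm>0$ such that
$$
\begin{gathered}
f_\pm=a_\pm e^{\mp\psi},\qquad f_0=Kf_+f_-,\qquad \psi=\beta U+\lambda G*(f_+-f_-),\\
\rho_\pm=f_\pm+f_0,\qquad \int_D\rho_\pm=m_\pm .
\end{gathered}\tag{2.3}
$$
The free ions have densities $f_\pm$, and the pairs have the constant density $f_0$. The case $K=0$ is (1.1). A superscript indicates $K$ when needed. Set
$$
\sigma=f_+-f_-,\qquad p=\int_Df_0,\qquad \nu_q=\frac{e^{-q\psi}}{\int_De^{-q\psi}}\quad(q\in\mathbb Z),\qquad\nu_\pm=\nu_{\pm1}.
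$$
Then
$$
f_\pm=(m_\pm-p)\nu_\pm,\qquad p=K(m_+-p)(m_--p)\int\nu_+\nu_- . \tag{2.4}
$$

**Lemma 2.1.** *System (2.3) has a unique solution, and $\psi$ is bounded and Lipschitz uniformly in $K$. Moreover $p\asymp\min(K,1)$, and*
$$
d(K):=\sum_\pm\|\rho^K_\pm-\rho^0_\pm\|_{L^1}\le C\min(K,1).
$$
*If $\psi^0$ is not constant, then also $d(K)\ge c\min(K,1)$.*

The last hypothesis holds if $U$ is harmonic in $D$ and $m_+\neq m_-$, as for the charged colloid in [18].

*Proof.* Given $u\in C(\bar D)$, put $\psi=\beta U+u$. Then (2.4) determines $p\in[0,\min m_\pm)$ and $f_\pm$ continuously. The map $u\mapsto\lambda G*(f_+-f_-)$ is compact. By Schaefer's theorem, existence follows from a bound on the solutions of $u=t\lambda G*(f_+-f_-)$, $0\le t\le1$.

Extend such a solution to $\mathbb R^3$ by this formula. Since $\|u\|_{L^1(D)}\le C$, Jensen's inequality gives $\int_De^{\mp\psi}\ge c$, so $f_\pm\le C_0e^{\mp u}$. Each function $\pm u-\lambda C_0G*1_D$ is therefore subharmonic where it is positive, and it vanishes at infinity. By the maximum principle it is nonpositive. Thus $u$, $f_\pm$ and $\nabla u$ are bounded uniformly in $K$. Now (2.4) gives $p\asymp\min(K,1)$.

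Two solutions with parameters $K,K'$ satisfy
$$
\sum_\pm\int(f_\pm-f'_\pm)\log\frac{f_\pm}{f'_\pm}+\lambda\|\sigma-\sigma'\|_G^2=-(p-p')\log\frac{f_+f_-}{f'_+f'_-}.
$$
If $K=K'$, the right side is nonpositive, which proves uniqueness. If $K'=0$ and $K\le1$, then $f_\pm$ and $f_\pm'$ are bounded above and below. The identity gives $\sum_\pm\|f_\pm-f'_\pm\|_{L^2}\le Cp$, and hence the upper bound on $d(K)$. For $K>1$ that bound is trivial.

Finally, $\rho_+^K\rho_-^K-\rho^0_+\rho^0_--f_0^K(\rho^K_++\rho^K_-)$ is constant on $D$. So $f_0^K(\rho_+^0+\rho_-^0)$ is within $Cd(K)$ of a constant in $L^1(D)$. If $\psi^0$ is not constant, its range is a nontrivial interval, and $\rho_+^0+\rho^0_-$ is not constant either. Hence $d(K)\ge cf_0^K$. ∎

### 2.3 Discussion on the cutoff potential

The other regularization suggested in [18] removes $\chi$ and replaces $G$ by
$$
\bar G(x)=\frac{3-|x|^2/r^2}{2r}\quad(|x|<r),\qquad \bar G(x)=G(x)\quad(|x|\ge r).
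$$
This kernel is not positive definite, and it never leads to (1.1).

**Proposition 2.1.** *For this Gibbs measure and any $r_N\to0$, there are $c_0,L>0$ such that, with probability tending to one, some ball of radius $Lr_N$ contains at least $c_0N$ ions.*

*Proof.* Let $n=\lfloor\min N_\pm/4\rfloor$. Put $n$ cations, $3n$ anions, $3n$ cations and $n$ anions at four consecutive collinear points with spacing $r/2$. The total charge and dipole moment vanish, so the quadratic formula, if used at all distances, would give $\sum_{i,j}z_iz_j\bar G=0$. It is wrong only for the two outer points. Hence the sum equals
$$
-\frac{2n^2}{r}\Big(\frac23-\frac38\Big)=-\frac{7n^2}{12r}.
$$
It stays below $-n^2/(2r)$ if each ion moves by at most $cr$, and removing the diagonal lowers it further. Integrate the other ions using Jensen's inequality and $0\le\bar G\le G$. The partition function is then at least $\exp(cN/r-CN\log(1/r))$.

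If every ball of radius $Lr$ contains fewer than $c_0N$ ions, then $\ell\sum_{i<j}\bar G(x_i-x_j)\le\lambda N(c_0+L^{-1})/r$. Such configurations are negligible for small $c_0$ and large $L$. ∎

## 3 An electrostatic inequality for charged hard spheres

**Theorem 3.1.** *Let $k\ge2$, $z_i=\pm1$, and let $x_1,\dots,x_k\in\mathbb R^3$ satisfy $|x_i-x_j|\ge1$ for $i\ne j$. Then*
$$
\sum_{i<j}\frac{z_iz_j}{|x_i-x_j|}\ge-B_k,\qquad B_k:=k-1-\frac{k-2}{56}.
$$

In particular, the touching pair is the only configuration with energy $-(k-1)$.

Write $r_{ij}=|x_i-x_j|$ and $e_{ij}=(x_j-x_i)/r_{ij}$, and let $\omega$ be the uniform probability measure on $S^2$. We need two lemmas. The first localizes the energy in Voronoi cells. This idea appears in the inequalities of Baxter [3] and Lieb and Yau [19], and is related to Nehari's inequality for disjoint domains [21]. Cell bounds are also used for planar crystallization in [26].

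**Lemma 3.1.** *In the setting of Theorem 3.1, the energy satisfies*
$$
2E\ge-\sum_iM_i,\qquad M_i:=\int_{S^2}\max_{j\ne i}\frac{1+e_{ij}\cdot u}{r_{ij}}\,\omega(du).
$$

*Proof.* Let $\Lambda_i$ be the union over $j\neq i$ of the closed balls with center $e_{ij}/r_{ij}$ and radius $1/r_{ij}$. The point $x/|x|^2$ lies in the $j$th ball exactly when $x\cdot e_{ij}\ge r_{ij}/2$. Take $w_i\in C_c^\infty(\mathbb R^3)$ equal to $1$ near $\Lambda_i$, and set
$$
h_i(x_i+x)=|x|^{-1}w_i(x/|x|^2),\qquad \phi_i(x_i+x)=\min(2,|x|^{-1}).
$$
The Kelvin transform preserves the Dirichlet integral, so $\|h_i\|=\|w_i\|$.

The function $\phi_i-h_i$ vanishes outside the open Voronoi cell of $x_i$. These cells are disjoint, and $\phi_j$ is the potential of a uniform unit charge on a sphere in the closed cell of $x_j$. Thus, for $j\neq i$, the function $\phi_i-h_i$ is orthogonal in $\dot H^1$ to both $\phi_j$ and $\phi_j-h_j$. By Newton's theorem,
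$$
\langle h_i,h_j\rangle=\langle\phi_i,\phi_j\rangle=1/r_{ij}.
$$
Therefore $0\le\|\sum z_ih_i\|^2=2E+\sum\|w_i\|^2$.

The infimum of $\|w_i\|^2$ is the capacity of $\Lambda_i$, normalized to equal the radius for a ball. Szegő's inequality [23] states that the capacity of a convex body is at most the $\omega$-average of its support function. For the convex hull of $\Lambda_i$, this average is $M_i$. ∎

**Lemma 3.2.** *Let $e_1,\dots,e_n$ be unit vectors such that $\omega_0:=\omega\{u:\ e_j\cdot u<0\text{ for all }j\}>0$. Then*
$$
\int\max_je_j\cdot u\,\omega(du)\le\Big(\frac12+\frac\pi8\Big)(1-2\omega_0).
$$

*Proof.* The vectors lie in an open hemisphere. Let $S$ be their spherical convex hull and $L$ its perimeter, where an arc is traversed twice and a point has $L=0$. The great circle $u^\perp$ crosses an edge of length $\alpha$ with probability $\alpha/\pi$. It misses $S$ with probability $2\omega_0$, and otherwise almost surely crosses $\partial S$ twice. Hence $L=2\pi(1-2\omega_0)$.

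Parametrize $\partial S$ by arclength as $e(s)$. By the symmetry $u\mapsto-u$,
$$
\int\max_{e\in\partial S}e\cdot u\,d\omega=\frac12\int\operatorname*{osc}_{e\in\partial S}(e\cdot u)\,d\omega\le\frac14\int_0^L\!\!\int|e'(s)\cdot u|\,d\omega\,ds=\frac L8 .
$$
The maximum over $S$ exceeds the maximum over $\partial S$ only when $u$ is interior to $S$. The excess is then $1-\cos t$, where $t\le\pi/2$ is the distance from $u$ to $\partial S$. Such a $u$ is reached by a geodesic of length $t$ normal to an edge, and in these coordinates $d\omega=\cos t\,dt\,ds/(4\pi)$. The total excess is at most
$$
\frac L{4\pi}\int_0^{\pi/2}(1-\cos t)\cos t\,dt=\frac L{4\pi}\Big(1-\frac\pi4\Big).
$$
Adding the two bounds proves the claim. ∎

*Proof of Theorem 3.1.* For every $i$,
$$
M_i\le\frac{27}{14}+\sum_{j\ne i}\int\Big(\frac{1+e_{ij}\cdot u}{r_{ij}}-\frac{27}{14}\Big)_+d\omega .
$$
Since $1+e_{ij}\cdot u$ is uniform on $[0,2]$, each integral is at most $1/784$. It vanishes unless $r_{ij}<28/27$. The balls of radius $1/2$ about $x_i$ and these neighbors are disjoint and lie in a ball of radius $83/54$. As $(83/27)^3<30$, there are at most $28$ such neighbors. Hence $M_i\le1+27/28$.

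Let $\omega_i=\omega\{u:\ e_{ij}\cdot u<0\text{ for all }j\ne i\}$. Almost every linear functional has a unique maximizer among the $x_i$, so $\sum_i\omega_i=1$. We have
$$
M_i\le1+\frac{27}{28}(1-2\omega_i).
$$
For $\omega_i=0$ this was just proved. For $\omega_i>0$ it follows from Lemma 3.2, because $r_{ij}\ge1$ and $\frac12+\frac\pi8<\frac{27}{28}$. Lemma 3.1 now gives $2E\ge-k-\frac{27}{28}(k-2)=-2B_k$. ∎

We will use a short range version. For $R>0$ write
$$
G=g_R+v_R,\qquad v_R(x)=\frac{(1-|x|/R)_+^2}{|x|}.
$$
Here $g_R$ is the interaction of two uniform unit charges on spheres of radius $R/2$. It satisfies $0\le g_R\le G$, $g_R\le g_R(0)=2/R$, and
$$
\hat g_R(\xi)=\frac{4\pi}{|\xi|^2}\Big(\frac{\sin(R|\xi|/2)}{R|\xi|/2}\Big)^2 .
$$
Since $|\sin nt|\le n|\sin t|$, the kernel $g_{R_0}-g_R$ is positive definite when $R/R_0$ is a positive integer.

**Corollary 3.1.** *If $k\ge2$ ions are at mutual distance at least $r$, then $\sum_{i<j}z_iz_jv_R(x_i-x_j)\ge-B_k/r$ for every $R>0$.*

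*Proof.* We average over balls, as in [12]. Two balls of diameter $s$ with centers at distance $t\le s$ overlap in the volume fraction $1-\frac{3t}{2s}+\frac{t^3}{2s^3}$. Its average under the probability measure $\varpi(ds)=\frac23\delta_R+\frac{2s}{3R^2}1_{s<R}\,ds$ is $(1-t/R)_+^2$. The sum therefore equals
$$
\int\varpi(ds)\int_{\mathbb R^3}E\big(\{i:|x_i-y|<s/2\}\big)\,\frac{dy}{\pi s^3/6}.
$$
Since $B_n/n$ increases for $n\ge2$, a ball containing $n\le k$ ions has energy at least $-nB_k/(kr)$. The integral of $n$ against the same measure is $k$. ∎

## 4 Convergence of the Gibbs measure up to and across the threshold

**Theorem 4.1.** *Suppose that $Nr^3\to0$ and $\kappa\le2.01\log N$. Let $f_\pm,f_0$ solve (2.3) with $K=K_N$, and put*
$$
\delta_N^2=N^{-1}+Nr^3+N^{-1/100}\min(K_N,1)^2 .
$$
*For either sign and measurable $\varphi,\tilde\varphi:D\to[-1,1]$, let*
$$
Y=\int\varphi\,d(\mu^\pm_{N,\rm f}-f_\pm)+\int\tilde\varphi\,d(\mu^\pm_{N,\rm b}-f_0).
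$$
*Then $\rho_N(|Y|\ge y)\le2\exp(CN\delta_N^2-cNy^2)$ for all $y>0$, and $\mathbb E Y^2\le C\delta_N^2$.*

By the compactness and uniqueness in Lemma 2.1, the solution of (2.3) depends continuously on $K$. So if $\Theta_N\to\Theta\in\mathbb R$, the free and bound ions converge to the solution with $K=\frac\pi4\lambda^3e^\Theta$. If $\Theta_N\to+\infty$ within the stated range, then $p\to\min m_\pm$ by (2.4), and almost all ions of the minority species are bound.

For any solution of (2.3), let $P=\bigotimes_i\nu_{z_i}$. Then
$$
\rho_N=Z^{-1}e^{-\Phi}\chi\,P,\qquad \Phi=\ell E-\lambda\sum_iz_i\,G*\sigma(x_i)+\frac{\lambda N}2\|\sigma\|_G^2 . \tag{4.1}
$$
Define $\|\cdot\|_R$ like $\|\cdot\|_G$, with kernel $g_R$. Since $\|v_R\|_{L^1}\le CR^2$,
$$
\Phi=\frac\ell2\Big\|\sum_iz_i\delta_{x_i}-N\sigma\Big\|_R^2-\frac{N\ell}R+\ell\sum_{i<j}z_iz_jv_R(x_i-x_j)+O(NR^2). \tag{4.2}
$$
From now on $R=\max(r,N^{-2/3})$. An *$R$-cluster* is a connected component of the graph joining ions at distance less than $R$. A *Bjerrum pair* is a cluster of two opposite ions at distance less than $\ell/2$.

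### 4.1 Auxiliary lemmas

The first lemma controls the long range energy. It is a variant of the uniform bounds in [9, 25], and we need it to hold uniformly over an arbitrary frozen charge. The proof combines the sine-Gordon transformation, used for related purposes in [16, 17], with a variational argument in the spirit of [2].

**Lemma 4.1.** *Let $X_1,\dots,X_n$, $n\le N$, be independent with densities $\gamma_j\le A$ on $D$. For every finite signed measure $\tau$ on $\bar D$,*
$$
\mathbb E\exp\Big(-\frac\ell2\Big\|\sum_jz_j\delta_{X_j}+\tau\Big\|_R^2+\frac{n\ell}R\Big)\le C_A .
$$

*Proof.* Let $\phi$ be the continuous centered Gaussian field on $\bar D$ with covariance $\ell g_R$. Use $e^{-\ell\|\mu\|_R^2/2}=\mathbb E_\phi e^{i\int\phi\,d\mu}$, integrate the $X_j$, and take absolute values. The left side is at most
$$
\mathbb E_\phi\prod_j|a_j(\phi)|\le\mathbb E_\phi e^{F(\phi)},\qquad a_j(\phi)=\int e^{i\phi+\ell/R}\gamma_j,\quad F=\sum_j(|a_j|-1).
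$$

Let $|\cdot|_{\rm CM}$ be the Cameron-Martin norm. We use the dual form of Talagrand's Gaussian transport inequality [13, 24]: if $F$ is bounded, $\Gamma$ is integrable, and $F(\phi+h)\le\Gamma(\phi)+\frac12|h|_{\rm CM}^2$ for all $\phi,h$, then $\log\mathbb Ee^F\le\mathbb E\Gamma$. Here each Cameron-Martin vector $h$ is $\sqrt\ell$ times the spherical mean, at radius $R/2$, of a function in $\dot H^1$ of norm $|h|_{\rm CM}$. Hence $h$ extends to $\mathbb R^3$ with $\|h\|^2\le\ell|h|^2_{\rm CM}$.

Put $\eta=e^{i\phi+\ell/R}-1$, $\eta_j=\int\eta\gamma_j$ and $s_j=\|\eta\gamma_j\|_G$. Testing against a fixed cutoff function gives $|\eta_j|\le Cs_j$. Moreover $\mathbb E\eta=0$, and since $\ell\le R$,
$$
\mathbb E\,\eta(x)\overline{\eta(y)}=e^{\ell g_R(x-y)}-1\le\frac{C\ell}{|x-y|}.
$$
As $|x|^{-2}$ is locally integrable, $\mathbb Es_j^2\le C_A\ell$.

Let $\alpha_j=\int e^{ih}\gamma_j$. Since $\|e^{ih}-1\|=\|h\|$, we have
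$$
|\alpha_j|\le1,\qquad|\alpha_j-1|\le C_A\|h\|,\qquad|a_j(\phi+h)-\alpha_j-\eta_j|\le s_j\|h\|.
$$
Apply $|w|\le(1+|w|^2)/2$ to $w=\alpha_j+\eta_j$. This gives
$$
|a_j(\phi+h)|-1\le\operatorname{Re}\eta_j+C_A(s_j\|h\|+s_j^2)\le\operatorname{Re}\eta_j+C_As_j^2+\frac{\|h\|^2}{2\lambda}.
$$
Since $n/\lambda\le1/\ell$, we may take $\Gamma=\sum_j(\operatorname{Re}\eta_j+C_As_j^2)$. Its mean is at most $C_AN\ell=C_A\lambda$. ∎

The next lemma is where Theorem 3.1 enters. For $|I|\ge2$ define
$$
W_I=\chi_I\,1_{\{I\text{ is }R\text{-connected}\}}\exp\Big(-\ell\sum_{i<j\in I}z_iz_jv_R(x_i-x_j)+\frac{|I|\ell}R\Big).
$$

**Lemma 4.2.** *If $\kappa\le2.01\log N$, then*
$$
\Sigma:=\sum_{|I|\ge2}e^{2|I|}\int W_I\,1_{\{I\text{ is not a Bjerrum pair}\}}\,dP\le C\big(1+N^{0.99}\min(K_N,1)^2\big).
$$

*Proof.* If $R=r$, all $W_I$ vanish, so let $R=N^{-2/3}$. For $|I|=2$ the integrand is bounded, and these terms contribute at most $CN^2R^3=C$.

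Let $|I|=k\ge3$ and $R_0=R/\lfloor R/\ell\rfloor\in[\ell,2\ell]$. Suppose that $I$ splits into $s$ clusters at scale $R_0$. Write $v_R=v_{R_0}+(g_{R_0}-g_R)$. Apply Corollary 3.1 to the first kernel in each small cluster, and positive definiteness to the second. This gives
$$
W_I\le\exp\Big(k+\kappa(k-s)-\frac\kappa{56}(k-2s)_+\Big).
$$
The set $I$ has a spanning tree with $k-s$ edges shorter than $R_0$ and $s-1$ other edges shorter than $R$. There are at most $2^kk^{k-2}$ such marked trees and $N^k/k!$ sets $I$. Integrating along the tree bounds the contribution of given $k,s$ by
$$
C^kN^{2-s}\hat K^{k-s}e^{-\kappa(k-2s)_+/56},\qquad\hat K:=N^{-2}e^\kappa .
$$
For $s=k$ this is $C^kN^{2-k}$. For $s<k$ it is at most $C^kN\hat K\eta_1^{k-s-1}\eta_2^{s-1}$, where
$$
\eta_1=\hat Ke^{-\kappa/56}\le N^{-0.02},\qquad\eta_2=N^{-1}e^{\kappa/56}\le N^{-0.9}.
$$
Summing over $k\ge3$ and $s$ gives $\Sigma\le C+CN\hat K(\eta_1+\eta_2)$. Also $N\hat K\eta_2\le1+\hat K^2e^{\kappa/28}\le1+N\hat K\eta_1$.

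It remains to bound $N\hat K\eta_1=N^{-3}e^{111\kappa/56}$. It is always at most $N^{0.99}$, and it is at most $1$ if $\kappa\le\frac32\log N$. For larger $\kappa$, (2.2) gives $\hat K\le C\kappa^4K_N$, so it is at most $C\kappa^8N^{1-3/112}K_N^2\le CN^{0.99}K_N^2$. ∎

For lower bounds we place blocks of ions independently. Given a partition $\Pi$ of the labels, let $\mathcal G_\Pi$ be the event that each block has diameter at most $R$ and different blocks are at distance more than $R$. These events are disjoint. Put $\Phi_\Pi=\Phi-\ell\sum_{I\in\Pi}E(I)$.

**Lemma 4.3.** *Assume $NR^3\to0$. Let $Q=\bigotimes_{I\in\Pi}Q_I$ be a probability measure on $D^N$ under which each block has diameter at most $R$ and each $x_i$ has density at most $A$. Let $u_I$ depend only on the block $I$, with $\mathbb E_Q|u_I|\le A|I|$. Put $\bar\sigma=N^{-1}\sum_iz_i\operatorname{Law}_Q(x_i)$. Then*
$$
\log\mathbb E_Q\big[1_{\mathcal G_\Pi}e^{-\Phi_\Pi-\sum u_I}\big]\ge-\sum_I\mathbb E_Qu_I-\frac{\lambda N}2\|\bar\sigma-\sigma\|_G^2-C_AN^2R^3 .
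$$

*Proof.* Choose a root ion in each block. For a family $J$ of blocks, let $\mathcal S_J$ be the event that their roots are more than $3R$ apart. Then $\mathcal S_\Pi\subset\mathcal G_\Pi$ almost surely. With $\vartheta=C_ANR^3$, inserting one block gives
$$
Q(\mathcal S_{J\cup\{I\}})\ge(1-\vartheta)Q(\mathcal S_J).
$$
Thus $Q(\mathcal S_\Pi)\ge e^{-2N\vartheta}$, and conditionally on any $\mathcal S_J$ each root has density at most $2A$.

Fix blocks $I,I'$ and let $J$ contain the others. Under $Q(\cdot\mid\mathcal S_\Pi)$, their joint density relative to $Q_I\otimes Q_{I'}$ is
$$
1_{\mathcal S_{\{I,I'\}}}\,Q(\text{no root of }J\text{ is within }3R\text{ of the two given roots}\mid\mathcal S_J)\,\frac{Q(\mathcal S_J)}{Q(\mathcal S_\Pi)}.
$$
This equals $1_{\mathcal S_{\{I,I'\}}}(1+O(\vartheta))$. Likewise each single block has relative density $1+O(\vartheta)$. Outside $\mathcal S_{\{I,I'\}}$, all distances between $I$ and $I'$ are at most $5R$. So for $i\in I$ and $j\in I'$, conditioning changes the mean of $G(x_i-x_j)$ by at most $C_A(\vartheta+R^2)$.

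Consequently, conditioning changes the mean of $\Phi_\Pi+\sum u_I$ by at most $C_AN(\vartheta+R^2)\le C_AN^2R^3$. By independence and positivity of $\|\cdot\|_G^2$, we have $\mathbb E_Q\Phi_\Pi\le\frac{\lambda N}2\|\bar\sigma-\sigma\|_G^2$. Jensen's inequality under $Q(\cdot\mid\mathcal S_\Pi)$ finishes the proof. ∎

The last lemma concerns an ideal mixture of ions and pairs. Set
$$
b=\frac{K_N}N\int\nu_+\nu_-,\qquad w_n=\binom{N_+}n\binom{N_-}nn!\,b^n,\qquad\Xi(b)=\sum_nw_n .
$$

**Lemma 4.4.** *If $K=K_N$, then $\sum_nw_n(n-Np)^2\le CN\,\Xi(b)$, and $\Xi(be^s)\le C\,\Xi(b)\,e^{Nps+CNs^2}$ for all real $s$.*

*Proof.* Assume $b>0$ and let $n_*=Np$. By (2.4), $n_*=b(N_+-n_*)(N_--n_*)$. Hence
$$
\frac{w_{n+1}}{w_n}\le\frac{n_*}{n+1}\le e^{-(n-n_*)/N}\quad(n\ge n_*),\qquad\frac{w_{n-1}}{w_n}\le\frac n{n_*}\le e^{-(n_*-n)/N}\quad(n\le n_*).
$$
Iterate $j$ times and sum over $n$. The set $|n-n_*|\ge j+1$ has total weight at most $2e^{-j(j-1)/(2N)}\,\Xi(b)$. Both claims follow from this Gaussian tail. ∎

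### 4.2 Proof of Theorem 4.1

Use (4.1) with $K=K_N$. Note that $NR^2\le N^2R^3\le N\delta_N^2$.

**Lower bound.** Let $\Pi$ consist of $n$ opposite pairs and singletons. Give the singletons the laws $\nu_\pm$, and give each pair the law
$$
\frac1{b'}\,\nu_+(x)\nu_-(y)\,e^{\ell/|x-y|}\,1_{\{r\le|x-y|<\ell/2\}},
$$
where $b'$ is the normalizing constant. The product $\nu_+\nu_-$ is constant on $D$, $\psi$ is Lipschitz, and the $\ell$-neighborhood of $\partial D$ has volume $O(\ell)$. Therefore $b'=b(1+O(\ell))$. Both marginals are bounded and within $O(\ell)$ of the uniform density in $L^1$. It follows that
$$
\bar\sigma-\sigma=(p-n/N)(\nu_+-\nu_-)+\tau,\qquad\|\tau\|_G^2\le C\|\tau\|_{L^1}\|\tau\|_{L^\infty}\le C\ell .
$$
Apply Lemma 4.3 with $u_I=0$ and sum over $\Pi$. Then Jensen's inequality and Lemma 4.4 give
$$
Z\ge e^{-CN\delta_N^2}\sum_nw_ne^{-C(n-Np)^2/N}\ge e^{-CN\delta_N^2}\,\Xi(b). \tag{4.3}
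$$

**Upper bound.** By symmetry we treat the cations. Let $|t|\le1$ and
$$
X=N\!\int\varphi\,d\mu^+_{N,\rm f}+N\!\int\tilde\varphi\,d\mu^+_{N,\rm b},\qquad M=\int e^{t\varphi}\nu_+,\qquad\tilde M=\frac1{|D|}\int_De^{t\tilde\varphi}.
$$
Decompose $\int e^{tX-\Phi}\chi\,dP$ according to the family of $R$-clusters with at least two ions. Both $X$ and the $v_R$-energy are additive over clusters, and singletons are free. Insert (4.2) and drop the constraints between different clusters.

With the larger clusters frozen, integrate the singletons by Lemma 4.1, using the density $e^{t\varphi}\nu_+/M$ for cations. Each singleton cation gives a factor $M$, and the remaining integral factorizes over the larger clusters. Take out the overall factor $M^{N_+}$.

A Bjerrum pair with relative position $y$ has
$$
W_I=\exp(\ell/|y|+\ell|y|/R^2)\le\exp(\ell/|y|+CN^{-2/3}).
$$
It therefore contributes at most $be^s$, where $s=\log(\tilde M/M)+CN^{-2/3}$. Any other cluster contributes at most its term in $\Sigma$. Summing over the families,
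$$
\int e^{tX-\Phi}\chi\,dP\le Ce^{CNR^2+\Sigma}\,M^{N_+}\,\Xi(be^s). \tag{4.4}
$$

Hoeffding's lemma and (2.4) give
$$
N_+\log M+Nps\le Nt\Big(\int\varphi f_++\int\tilde\varphi f_0\Big)+Nt^2+CN^{1/3}p .
$$
Here $N^{1/3}p\le1+N^{2/3}p^2\le CN\delta_N^2$, and $Ns^2\le C(Nt^2+1)$. Divide (4.4) by (4.3) and use Lemmas 4.2 and 4.4 to obtain
$$
\log\mathbb Ee^{NtY}\le CN(t^2+\delta_N^2),\qquad|t|\le1 .
$$
Since $|Y|\le2$, Markov's inequality gives the tail bound. Integrating it gives the second moment bound. ∎

### 4.3 The sampling error and the relative entropy

Applying Theorem 4.1 to $\cos(\xi\cdot x)$ and $\sin(\xi\cdot x)$ and integrating in $\xi$ gives
$$
\mathbb E\|\mu_N^\pm-\rho_\pm^{K_N}\|_{H^{-\alpha}}^2\le C_\alpha\delta_N^2,\qquad\alpha>3/2 .
$$
We can also determine the exact order of the mean square weak error for (1.1), defined by
$$
\mathrm{err}_N^2=\max_\pm\sup_{|\varphi|\le1}\mathbb E\Big(\int\varphi\,d(\mu_N^\pm-\rho^0_\pm)\Big)^2 .
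$$

**Corollary 4.1.** *Suppose that $r\le N^{-2/3}$, $\kappa\le2.01\log N$, and $\psi^0$ is not constant. Then*
$$
\mathrm{err}_N\asymp N^{-1/2}+\min(K_N,1).
$$
*In particular, the rate $N^{-1/2}$ holds exactly when $\kappa\le\frac32\log N+4\log\log N+O(1)$.*

*Proof.* Theorem 4.1 and Lemma 2.1 give the upper bound. With $\varphi=\operatorname{sign}(\rho_\pm^{K_N}-\rho^0_\pm)$, they also give $\mathrm{err}_N\ge c\min(K_N,1)-CN^{-1/2}$. Next let $\varphi$ take independent random signs on the cells of a partition of $D$. Averaging over the signs and refining the partition gives $\mathrm{err}_N^2\ge N_+/N^2$. The two lower bounds together prove the claim. ∎

The entropy estimate of [18] extends to this system, but it has an earlier threshold.

**Corollary 4.2.** *Let $r\le N^{-2/3}$, and let $P$ be the product measure for $K=0$. Then $\mathcal H(\rho_N\mid P)$ is bounded if $\limsup\kappa/\log N<1$, and tends to infinity if $\liminf\kappa/\log N>1$.*

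*Proof.* Use (4.1) with $K=0$. For $t=0$, the argument for (4.4) gives
$$
\int e^{-\Phi}\chi\,dP\le C\exp(CNK_N+\Sigma). \tag{4.5}
$$
This uses only the boundedness of $\sigma$ and $\nu_\pm$.

In the first case, choose $a>1$ with $a\kappa\le\log N$ for large $N$. Then (4.5) and Lemma 4.2, with $a\lambda$ in place of $\lambda$, show that $Z_a:=\int e^{-a\Phi}\chi\,dP$ is bounded. Lemma 4.3 with singletons gives $Z\ge c$. By Jensen's inequality,
$$
\mathcal H(\rho_N\mid P)\le\frac1{a-1}\log\frac{Z_a}Z-\log Z\le C_a .
$$

In the second case, let $\mathcal B$ be the event that two ions are closer than $\ell/2$. Then $P(\mathcal B)\le C/N$. By (4.5) for the diameter $\ell/2$, we have $\int_{\mathcal B^c}e^{-\Phi}dP\le C$. Lemma 4.3, applied as in (4.3) to the partitions with exactly one pair, gives $Z\ge cNK_N\to\infty$. Hence $\rho_N(\mathcal B)\to1$, and
$$
\mathcal H(\rho_N\mid P)\ge\rho_N(\mathcal B)\log\frac1{P(\mathcal B)}-\log2\to\infty .\qquad∎
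$$

## 5 The sharp threshold for the Poisson-Boltzmann equation

**Theorem 5.1.** *Suppose that $Nr_N^3\to0$ and $\psi^0$ is not constant. Then $(\mu_N^+,\mu_N^-)$ converges weakly in probability to the solution of (1.1) if and only if*
$$
\frac{\lambda}{Nr_N}-2\log N-4\log\log N\to-\infty .
$$

What remains is the range $\kappa\ge2.01\log N$, where large clusters may appear. We do not identify the limit there. We show that, whichever clusters form, they cannot reproduce the PB charge density.

In this section $\psi,\sigma,\nu_q$ refer to $K=0$, and $\psi$ is not constant. Let $\|\cdot\|_*$ be the bounded Lipschitz norm on measures, and put $q_I=\sum_{i\in I}z_i$. Set $c_0=\min m_\pm/600$, and call a partition *associated* if it has at most $(1-c_0)N$ singletons.

**Lemma 5.1.** *There is $c_1>0$ such that, for every associated partition $\Pi$ and all probability measures $\gamma_I$ on $D$,*
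$$
\Big\|\frac1N\sum_{I\in\Pi}q_I\gamma_I-\sigma\Big\|_*\le c_1\quad\Longrightarrow\quad\sum_{I\in\Pi}\mathcal H(\gamma_I\mid\nu_{q_I})\ge c_1N .
$$

*Proof.* Otherwise there is a sequence along which the norm tends to zero and the entropy is $o(N)$. Passing to a subsequence, we may assume that $N^{-1}\#\{I:q_I=q\}\to n_q$ for every $q$.

Let $\Omega=\{x\in D:\inf\psi<\psi(x)<\sup\psi\}$, and let $S\subset\Omega$ be compact. On $S$ we have $\nu_q\le C_Se^{-c_S|q|}$. The entropy inequality for the function $c_S|q_I|1_S$ gives
$$
c_S|q_I|\,\gamma_I(S)\le\mathcal H(\gamma_I\mid\nu_{q_I})+C_S .
$$
There are at most $N/q_0$ blocks with $|q_I|>q_0$. Their contribution to $N^{-1}\sum|q_I|\gamma_I(S)$ is thus at most $C_S/q_0+o(1)$. For the other blocks, Pinsker's inequality lets us replace $\gamma_I$ by $\nu_{q_I}$ with total error $o(1)$. Passing to the limit and then letting $q_0\to\infty$,
$$
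\sum_{q\in\mathbb Z}qn_q\nu_q=m_+\nu_1-m_-\nu_{-1}\qquad\text{on }\Omega .
$$
Both sides are Laurent series in $e^{-\psi}$, absolutely convergent on an open interval of values. Their coefficients agree, so $n_{\pm1}=m_\pm$.

A block of charge $\pm1$ contains an ion of that sign, and at least two unless it is a singleton. Hence there are $N-o(N)$ singletons, which is a contradiction. ∎

**Proposition 5.1.** *There are $\delta,c>0$ such that, if $\kappa\ge2.01\log N$ and $N$ is large, the event $\mathcal A=\{\|\mu_N^+-\mu_N^--\sigma\|_*\le\delta\}$ has probability at most $e^{-cN}$.*

*Proof.* Here $R=N^{-2/3}$. Let $\mathcal W$ be the measure $e^{-\sum z_i\psi(x_i)-\Phi}\chi\,dx$ on $D^N$, which is proportional to $\rho_N$. All error terms below are uniform in $r$ and $\Pi$.

**Step 1: decomposition into blocks.** We use the result of Graf and Schenker [15]. A randomly rotated and translated periodic tiling by congruent tetrahedra of diameter $R$ has the following property. If $h(x-y)$ is the probability that $x$ and $y$ share a tile, then $(1-h)G$ is positive definite and bounded by $C/R$.

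Use this kernel in place of $g_R$ in (4.2) and drop the square. The remaining energy, with kernel $hG$, is an average over tilings. So every configuration has a partition $\Pi$ into blocks of diameter at most $R$ such that
$$
\Phi\ge\ell\sum_{I\in\Pi}E(I)-CN^{2/3}. \tag{5.1}
$$

Choose a root in each block and denote its position by $y_I$. Let $\zeta_I$ be the integral of $e^{-\ell E(I)}\chi_I1_{\{\operatorname{diam}I\le R\}}$ over the positions relative to the root, with $\zeta_I=1$ for singletons. Put
$$
\zeta_\Pi=\prod_I\zeta_I\int_De^{-q_I\psi},\qquad\nu_\Pi=\bigotimes_I\nu_{q_I},\qquad\mathcal A_\Pi=\Big\{\Big\|\frac1N\sum_Iq_I\delta_{y_I}-\sigma\Big\|_*\le2\delta\Big\}.
$$
Let $\mathcal A'$ be the part of $\mathcal A$ on which (5.1) holds for some associated $\Pi$ with blocks of diameter at most $R$. Each ion is within $R$ of its root and $\psi$ is Lipschitz, so
$$
\mathcal W(\mathcal A')\le e^{o(N)}\sum_{\Pi\text{ associated}}\zeta_\Pi\,\nu_\Pi(\mathcal A_\Pi). \tag{5.2}
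$$

Conversely, let $\gamma_I$ be probability densities on $D$ whose suprema and Lipschitz constants are bounded independently of $N$. Then, for any $\Pi$,
$$
\mathcal W(\mathcal G_\Pi)\ge\zeta_\Pi\exp\Big(-\sum_I\mathcal H(\gamma_I\mid\nu_{q_I})-\frac{\lambda N}2\Big\|\frac1N\sum_Iq_I\gamma_I-\sigma\Big\|_G^2-o(N)\Big). \tag{5.3}
$$
To see this, let $\tilde\gamma_I$ be $\gamma_I$ conditioned on $\operatorname{dist}(y,\partial D)>R$. Draw the root from $\tilde\gamma_I$, and independently draw the relative positions from the normalized integrand of $\zeta_I$. Each ion of $I$ then has a bounded density within $O(R)$ of $\gamma_I$ in $L^1$. Apply Lemma 4.3 with $u_I=\log\tilde\gamma_I(y_I)+\sum_{i\in I}z_i\psi(x_i)$. Its mean is
$$
\mathcal H(\gamma_I\mid\nu_{q_I})-\log\int_De^{-q_I\psi}+O(|I|R),
$$
which gives (5.3).

**Step 2: partitions that are not associated.** Let $n=\min N_\pm$. There are at least $n!$ partitions into $n$ opposite pairs and singletons, and each such pair has $\zeta_I\ge K_N/N$. Since $\kappa-2\log N\ge\kappa/201$, (2.2) gives $K_N\ge e^{\kappa/300}$. With uniform $\gamma_I$, (5.3) yields
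$$
\mathcal W(D^N)\ge e^{2c_0N\kappa-CN}.
$$
On $\mathcal A\setminus\mathcal A'$, (5.1) and Theorem 3.1 give $\Phi\ge-c_0N\kappa-o(N)$. Hence $\rho_N(\mathcal A\setminus\mathcal A')\le e^{CN-c_0N\kappa}$.

**Step 3: associated partitions.** Suppose that $2\delta\le c_1$ and $\nu_\Pi(\mathcal A_\Pi)>0$. Let $\gamma_I$ be the marginals of $\nu_\Pi(\cdot\mid\mathcal A_\Pi)$. By convexity, $\|N^{-1}\sum q_I\gamma_I-\sigma\|_*\le2\delta$. Lemma 5.1 and superadditivity of relative entropy give
$$
c_1N\le H:=\sum_I\mathcal H(\gamma_I\mid\nu_{q_I})\le-\log\nu_\Pi(\mathcal A_\Pi).
$$

We now construct better densities. For $\eta>0$, fix a finite Lipschitz partition of unity $(\xi_j)$ on $\bar D$ with supports of diameter at most $\eta$, and let
$$
T_\eta\gamma=\sum_j\xi_j\,\frac{\int\xi_j\,d\gamma}{\int_D\xi_j}.
$$
This Markov operator preserves Lebesgue measure on $D$ and moves points by at most $\eta$. Therefore
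$$
\mathcal H(T_\eta\gamma\mid\nu_q)\le\mathcal H(\gamma\mid\nu_q)+C|q|\eta,\qquad\|T_\eta\sigma-\sigma\|_{L^\infty}\le C\eta .
$$
Also, the supremum and Lipschitz constant of $T_\eta\tau$ are at most $C_\eta\|\tau\|_*$.

For $0<t<1$, set $\gamma_I'=(1-t)T_{\eta'}\gamma_I+tT_\eta\nu_{q_I}$. By convexity of the entropy and $\sum|q_I|\le N$,
$$
\sum_I\mathcal H(\gamma'_I\mid\nu_{q_I})\le H-N(c_1t-C\eta t-C\eta'),
$$
$$
\Big\|\frac1N\sum_Iq_I\gamma'_I-\sigma\Big\|_G\le C_\eta t+C\eta'+C_{\eta'}\delta .
$$
The entropy gain is linear in $t$, while the energy cost in (5.3) is quadratic. Choose $\eta$, $t$, $\eta'$ and $\delta$ small, in this order and independently of $N$ and $\Pi$. Then (5.3), applied to $\gamma_I'$, gives
$$
\mathcal W(\mathcal G_\Pi)\ge\zeta_\Pi\,\nu_\Pi(\mathcal A_\Pi)\,e^{c_1tN/4-o(N)}.
$$
The events $\mathcal G_\Pi$ are disjoint. Summing over $\Pi$ and comparing with (5.2) yields $\rho_N(\mathcal A')\le e^{-c_1tN/4+o(N)}$. ∎

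*Proof of Theorem 5.1.* If $\Theta_N\to-\infty$, then $K_N\to0$, and convergence follows from Theorem 4.1 and Lemma 2.1.

Otherwise $K_N\ge c$ along a subsequence. If $\kappa\ge2.01\log N$ infinitely often along it, Proposition 5.1 rules out convergence. If not, Theorem 4.1 applies. By Lemma 2.1, a further subsequence of $(\rho_+^{K_N},\rho_-^{K_N})$ converges uniformly to a pair different from $(\rho_+^0,\rho_-^0)$, and the empirical measures converge to that pair. ∎
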